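# Online Cut in a Growing Graph, and a Dichotomy for Online Constraint Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incremental cut problem of Hartline and Sharp, the edges of a graph appear over time, and one must maintain an $s$-$t$ cut from which no edge is ever withdrawn. Ratio 4 is achievable when the whole sequence is known. We show that a polylogarithmic ratio is achievable when none of it is known. Our randomized online algorithm runs in polynomial time and is $O(\log^{14}k)$-competitive against an oblivious adversary, where $k$ is the number of arrivals. The graph may be directed and may have arbitrary positive weights. The same bound holds for undirected multicut, with both edges and terminal pairs arriving online, and for 2CNF deletion. We then classify online constraint deletion over every finite set of Boolean relations. Either the problem has an $O(\log^{14}k)$-competitive algorithm, or no randomized algorithm has a polylogarithmic ratio, whatever its running time.

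## 1 Introduction

Consider an administrator who must ensure that all traffic from a public gateway to a sensitive server passes through a filter. Filters are installed on links, and the money spent on one cannot be recovered. Other departments keep adding links without warning, and any new link may open a route around the existing filters. How much more must the administrator spend than someone who saw the final network on the first day?

With a complete forecast, this is the *incremental cut* problem of Hartline and Sharp [1]. Without one, we call it *online cut*. Weighted edges arrive one at a time, and after each arrival the edges bought so far must separate $s$ from $t$. An edge may be bought at any time after it arrives.

The usual way to round a fractional cut is to pick a random threshold and buy the edges at that distance from $s$. But one new edge can change the distance of almost every vertex. The threshold then sweeps across the graph, and we pay for every edge it visits. So the distance labels must do more than change slowly. Most of them must usually not change at all.

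**Motivation and Related Work.** Hartline and Sharp [1] separate two reasons why an online problem may be hard. The *incremental constraint* forbids undoing a purchase, and the *adversarial constraint* hides the future. They prove that the first costs a factor of at most 4 for every monotonic covering problem, and they propose measuring the second by comparing incremental and online ratios. They make this comparison for Steiner tree, but not for their own cut problem.

Alon et al. [2] give a general method for fractional online cut problems. They obtain an $O(\log^3 n\log\log n)$-competitive algorithm for multicut in an undirected $n$-vertex graph that is known in advance, so that only the terminal pairs arrive. Their rounding depends on a decomposition of that graph. Banerjee and Ding [3] let the graph arrive, but study global cuts in which each vertex must be assigned a side permanently, and they prove linear lower bounds. To our knowledge, no polylogarithmic ratio was known for online cut, even in undirected graphs.

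Monotonicity alone cannot give such a ratio. Doron-Arad and Naor [4] prove an $\widetilde\Omega(\sqrt m)$ lower bound for online set cover with $m$ sets and unrestricted elements. Hoppenworth et al. [5] prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online directed Steiner network. Both bounds allow unlimited computation. The offline approximability of Boolean constraint deletion was classified by Khanna et al. [6].

**Our Results.** Our main result is a general online rounding algorithm. It gives ratio $O(\log^{14}k)$, in expectation against an oblivious adversary, for directed and undirected online cut, undirected multicut, and 2CNF deletion. It needs no advance knowledge of the graph, the weights, or the number $k$ of arrivals. For online cut, randomized algorithms have ratio $\Omega(\log k)$ and deterministic ones have ratio $\Omega(k)$.

We also show that, among deletion problems over finite Boolean constraint languages, the algorithm reaches every case in which a polylogarithmic ratio is possible. All other cases have an unconditional superpolylogarithmic lower bound.

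Several ingredients come from earlier work.

- Our relaxation uses directed metrics of the kind in Agarwal et al. [7], with entropic regularization as in Buchbinder et al. [8].
- We use randomly shifted distances [9] and Lipschitz partitions of unity [10].
- We update stored values lazily, as interior point methods do [11], and count updates with the dyadic argument of the Rademacher–Menshov theorem.
- Our superpolylogarithmic lower bound follows the hidden-message scheme of [5]. We replace its polynomials by the private information retrieval protocol of Dvir and Gopi [12], which lets us treat linear equations.

The new step is a convex program that controls the local geometry of its own solution, together with a way to rebuild all distance labels from local quantities that rarely change.

Section 2 sets up the model, and Section 3 places three problems in it. Section 4 gives the algorithm, Section 5 the dichotomy, and Section 6 some open questions. The lower bounds are proved in the appendices.

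## 2 The General Model

**Online Covering Problems.** Requests arrive at steps $\ell=1,\dots,k$. Each reveals at most one object $x$, with an arbitrary weight $w_x>0$. Let $X_\ell$ be the set of objects revealed so far and $\mathcal F_\ell$ its family of feasible subsets. As in [1], supersets of feasible sets are feasible and requirements only grow: $S\in\mathcal F_{\ell+1}$ implies $S\cap X_\ell\in\mathcal F_\ell$. We assume that $X_\ell\in\mathcal F_\ell$, and that feasibility is independent of the weights and testable in polynomial time. Let $OPT_\ell$ be the least weight of a set in $\mathcal F_\ell$.

An online algorithm sees the first $\ell$ requests and must output $S_\ell\in\mathcal F_\ell$ with $S_\ell\supseteq S_{\ell-1}$. It is *$\alpha(k)$-competitive* if $\mathbb E\,w(S_k)\le\alpha(k)\,OPT_k$ for every sequence fixed in advance. Our algorithms are not told $k$, so their guarantee holds at every step. Running times count operations on real numbers, including sampling, at unit cost. We read $\log k$ as at least 1.

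**Separation Problems.** In a *separation problem* on a vertex set $V$, each request is a weighted directed edge or a demand. Write $E_\ell$ for the edges among the first $\ell$ requests.

A *fractional solution* consists of heights $f:V\to[0,1]$ and a pseudometric $\rho:V\times V\to[0,1]$. It must satisfy $|f(u)-f(v)|\le\rho(u,v)$ for all $u,v$, as well as all demands so far. A *demand* is either a rational linear inequality in the heights or a requirement $\rho(u,v)\ge1$. We assume that a fractional solution always exists. The *length* of an edge $e=(u,v)$ is
$$\operatorname{len}(e)=\rho(u,v)+f(v)-f(u)\in[0,2].$$
Let $LP$ be the minimum of $\sum_e w_e\operatorname{len}(e)$ over fractional solutions.

For $0<\kappa<1$, a set $S\subseteq E_\ell$ is a *$\kappa$-separator* if some fractional solution has the following properties in the graph $(V,E_\ell\setminus S)$:

(i) if $u$ can reach $v$, then $f(v)\le f(u)+\kappa$;

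(ii) if $u$ and $v$ can reach each other, then $\rho(u,v)\le\kappa$.

An online covering problem is *separable* if each request can be translated efficiently, on arrival, into $O(1)$ edges and demands on $O(1)$ vertices as follows. Each edge is *owned* by the arriving object and has its weight. For some constant $\kappa$, after every request,

(a) $LP=O(OPT_\ell)$, and

(b) the owners of the edges of any $\kappa$-separator form a feasible set.

Theorem 4.1 shows that every separable problem has a randomized polynomial-time $O(\log^{14}k)$-competitive algorithm. We first give the applications.

## 3 Three Covering Problems

A function $f:V\to\{0,1\}$ defines a pseudometric $\rho(u,v)=|f(u)-f(v)|$. Edges from height 0 to height 1 then have length 2, and all others have length 0. We use this $\rho$ whenever we specify only $f$.

### 3.1 Online Cut

**Theorem 3.1** *Online cut in directed or undirected graphs has a randomized polynomial-time $O(\log^{14}k)$-competitive algorithm.*

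*Proof.* Use the edges of the graph, replacing an undirected edge by two opposite ones. Demand $f(s)\le0$ and $f(t)\ge1$, and take $\kappa=1/2$. Property (i) gives (b). For (a), remove an optimal cut, and give height 0 to the vertices still reachable from $s$ and height 1 to the rest. This shows $LP\le2\,OPT_\ell$. Apply Theorem 4.1. □

The next bounds are the standard ones for online hitting set. Appendix A gives the proof.

**Theorem 3.2** *For online cut, directed or undirected, every randomized algorithm has ratio $\Omega(\log k)$ and every deterministic algorithm has ratio $\Omega(k)$.*

### 3.2 Online Multicut

In *online multicut*, undirected edges and pairs of distinct terminals arrive in any order. The edges bought must separate every pair.

**Theorem 3.3** *Online multicut in undirected graphs has a randomized polynomial-time $O(\log^{14}k)$-competitive algorithm.*

*Proof.* Replace each edge by two opposite ones, demand $\rho(u,v)\ge1$ for each pair, and take $\kappa=1/2$. Property (ii) gives (b). For (a), remove an optimal multicut. Let $f=0$, and let $\rho$ be 0 within components and 1 between them. Then $LP\le2\,OPT_\ell$. □

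### 3.3 Online Constraint Deletion

Fix a finite set $\Gamma$ of nonempty Boolean relations. In *online $\Gamma$-deletion*, each request is a weighted constraint that applies a relation of $\Gamma$ to a tuple of variables, with repetitions allowed. A set of constraints is feasible if deleting it leaves a satisfiable instance. Deletions are permanent, but the satisfying assignment may change.

Call $\Gamma$ *cut-like* if one of the following holds.

1. All its relations contain the all-zero tuple, or all contain the all-one tuple.
2. Each relation is a conjunction of clauses with at most two literals.
3. Each relation is a conjunction of clauses of the forms $(x_1\vee\dots\vee x_r)$, $(x\to x')$ and $(\neg x)$.
4. Condition 3 holds after exchanging true and false.

Case 2 includes 2CNF deletion and deleting edges to keep a graph bipartite.

**Theorem 3.4** *If $\Gamma$ is cut-like, online $\Gamma$-deletion has a randomized polynomial-time $O(\log^{14}k)$-competitive algorithm. The constant depends on $\Gamma$.*

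*Proof.* Case 1 needs no deletions, and case 4 is symmetric to case 3. In cases 2 and 3, write each constraint as $O(1)$ clauses and let it own the edges made for them.

In case 2 the vertices are the literals. A clause $a\vee b$, possibly with $a=b$, gives edges $(\neg a,b)$ and $(\neg b,a)$. Demand $\rho(x,\neg x)\ge1$ for each variable, and take $\kappa=1/2$. By (ii), no variable shares a strong component with its negation. The remaining clauses are therefore satisfiable [13], which gives (b). For (a), take an optimal assignment and give height 0 to true literals and height 1 to false ones. Only edges of violated clauses have positive length.

In case 3, let $B\ge1$ bound the clause size and take $\kappa=1/(2B)$. Use a vertex for each variable, and a vertex $\bot$ with demand $f(\bot)\ge1$. The clause $x\to x'$ gives the edge $(x,x')$, and $\neg x$ gives $(x,\bot)$. The clause $x_1\vee\dots\vee x_r$ gives fresh vertices $o_1,\dots,o_r$, edges $(o_i,x_i)$, and the demand $\sum_i f(o_i)\le r-1$.

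For (a), give the variables heights as in case 2. Set $f(o_i)=f(x_i)$, except that $f(o_1)=0$ in a violated clause. Again only edges of violated clauses have positive length.

For (b), make true exactly the vertices reachable in the remaining graph from $\{v:f(v)\le1-1/B\}$. By (i), $\bot$ is not among them. Each positive clause has some $o_i$ in the starting set. Hence every clause whose edges all remain is satisfied. □

## 4 A General Online Algorithm

**Theorem 4.1** *Every separable online covering problem has a randomized polynomial-time $O(\log^{14}k)$-competitive algorithm.*

**Theorem 4.2** *Fix $\kappa\in(0,1)$. Given $V$ and a bound $N\ge\max\{|V|,k\}$, a randomized online algorithm running in polynomial time maintains $\kappa$-separators $S_1\subseteq\dots\subseteq S_k$ with*
$$\mathbb E\,w(S_k)=O(\log^{14}N)\,\bigl(LP+N^{-4}w(E_k)\bigr).$$

*Proof of Theorem 4.1 from Theorem 4.2.* Suppose first that a bound $N$ on the number of requests is known. Apply Theorem 4.2 to a pool of $O(N)$ vertices, named as they appear. By (a) and (b), this gives an algorithm $ALG$ with expected cost $O(\log^{14}N)(OPT_k+N^{-4}w(X_k))$.

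Let $\beta_\ell$ be the least $\beta\ge0$ such that the objects of weight at most $\beta$ form a feasible set. It is nondecreasing, and $\beta_\ell\le OPT_\ell\le\ell\beta_\ell$. Buy nothing while $\beta_\ell=0$. Afterwards, let $N$ be the first of $2,4,16,256,\dots$ that is at least $\ell$. Let $\beta$ be the integer power of $N$ with $\beta/N<\beta_\ell\le\beta$. A *phase* is a maximal run of steps with the same $N$ and $\beta$.

In each phase, run a fresh copy of $ALG$ on all requests from the beginning, with weights capped at $N\beta$, and buy what it buys. If it ever selects an object whose weight was reduced, stop following it. For the rest of the phase, buy all objects of weight at most $\beta$ instead. This is feasible and costs at most $N\beta$, so we never pay more than the capped cost of $ALG$.

The capped weights total at most $N^2\beta$, while $OPT_\ell>\beta/N$. So a phase ending at step $\ell$ has expected cost $O(\log^{14}N)\,OPT_\ell$.

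Fix $N$, and let $\beta^*$ belong to its last phase. The phases with $\beta\le\beta^*/N^2$ have optima summing to at most $\sum N\beta\le2\beta^*/N\le2\,OPT_k$. There are at most two other phases. Finally, the values $\log^{14}N$ grow geometrically, and the last is $O(\log^{14}k)$. □

The rest of this section proves Theorem 4.2. We express every height and distance as a telescoping sum of local differences, called probes. A convex program ensures that the probes that matter to an edge rarely change much. We then evaluate the sums with stored probe values, so that labels stay exactly fixed between such changes.

### 4.1 Preliminaries

We may assume that $N$ is a power of two and is large in terms of $\kappa$. For a large absolute constant $C$, set
$$\eta=N^{-4},\qquad L=5\log_2N,\qquad \Lambda=CL,\qquad \varepsilon=\frac1{100\Lambda L},\qquad \Delta=LP+\eta\,w(E_k).$$

There are *scales* $j=0,\dots,L$, of sizes $\sigma_j=2^{-j}$. Scale 0 has one *center*, $\star$, and we put $z_\star(v)=f(v)$. At every other scale the centers are the vertices, and $z_c(v)=\rho(c,v)$. Each $z_c$ is 1-Lipschitz with respect to $\rho$. Define a distribution on the centers of scale $j$ by
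$$\mu_j(c\mid v)\ \propto\ \exp(-z_c(v)/\sigma_j).$$

A *probe* is a short list of (scale, center) pairs. Its *type* is a pair $\tau=(j,i)$ with $0\le j\le i<L$.

- A probe of type $(j,j)$ is $\alpha=((j,c),(j+1,u'))$. Its *value* is $A_\alpha=z_c(u')$.
- A probe of type $(j,i)$ with $i>j$ is $\alpha=((j,c),(i,u),(i+1,u'))$. Its value is $A_\alpha=z_c(u')-z_c(u)$.

There are $O(L^2)$ types, each with at most $N^3$ probes. For a probe $\alpha$ of type $(j,i)$ and a vertex $v$, put
$$\sigma_\alpha=\sigma_i,\qquad a_\alpha=\frac{A_\alpha}{\Lambda\sigma_\alpha},\qquad D_{\alpha,v}=\sum_{(h,c')\in\alpha}\frac{z_{c'}(v)}{\sigma_h}.$$
Both $a_\alpha$ and $D_{\alpha,v}$ are linear in $(f,\rho)$. For the first kind of probe, $0\le A_\alpha\le z_c(v)+\rho(u',v)$. For the second, $|A_\alpha|\le\rho(u,v)+\rho(u',v)$. In both cases,
$$|a_\alpha|\le D_{\alpha,v}/\Lambda.\tag{1}$$

For each $\tau$ and $v$, define a distribution on pairs $(\alpha,r)$, with $\alpha$ of type $\tau$ and $r\in\{0,1\}$, by
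$$\pi_{\tau,v}(\alpha,r)=\frac{\exp(-D_{\alpha,v}+r\,a_\alpha)}{Z_{\tau,v}},$$
where $Z_{\tau,v}$ is the normalizer. The size of a probe's two entries records how much it matters to $v$. Their ratio records its value.

**Lemma 4.3** *We have $-1\le\ln Z_{\tau,v}\le\Lambda-1$ and $\prod_{(h,c)\in\alpha}\mu_h(c\mid v)\le3\,\pi_{\tau,v}(\alpha,0)$.*

*Proof.* Let $Z^0=\sum_\alpha\exp(-D_{\alpha,v})$, summed over probes of type $\tau$. The probe whose centers all equal $v$, apart from $\star$ at scale 0, has $D_{\alpha,v}\le1$. So $Z_{\tau,v}\ge Z^0\ge\exp(-1)$. By (1), every term of $Z_{\tau,v}$ is at most 1, so $Z_{\tau,v}\le2N^3$.

The product in the statement equals $\exp(-D_{\alpha,v})/Z^0$. By (1) and Hölder's inequality,
$$\sum_\alpha\exp(-D_{\alpha,v}+a_\alpha)\le N^{3/\Lambda}(Z^0)^{1-1/\Lambda}\le(3N^3)^{1/\Lambda}Z^0\le2Z^0.$$
Hence $Z_{\tau,v}\le3Z^0$. □

### 4.2 The Fractional Algorithm

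Let $P_\ell$ be the polytope of points $x=(f,\rho,y)$ such that

- $(f,\rho)$ is a fractional solution at step $\ell$;
- $\rho(u,v)\ge\eta$ for all $u\ne v$;
- $\max\{\eta,\operatorname{len}(e)\}\le y_e\le2$ for all $e\in E_\ell$.

Define
$$g_{\tau,v}=1-\frac{1+\ln Z_{\tau,v}}{2\Lambda}\in[\tfrac12,1],\qquad \psi(y,g)=y+y\ln\frac y\eta+y\ln\frac{y}{\eta g},$$
$$\Phi_\ell(x)=\sum_{e\in E_\ell}\ \sum_{v\in e}\ \sum_\tau w_e\,\psi(y_e,g_{\tau,v}).$$
In the relevant range, $y\le\psi(y,g)\le O(L)\,y$.

At step $\ell$ we deterministically compute a point $x_\ell\in P_\ell$ that minimizes $\Phi_\ell$ to within $\eta\,w(E_\ell)/N$. This error is at most $\zeta=\eta\,w(E_k)/N$. The proof of Lemma 4.4 shows that $\Phi_\ell$ is convex. Its first and second derivatives are at most $\operatorname{poly}(N)\,w(E_\ell)$ in size, so standard convex programming finds $x_\ell$ in polynomial time. A superscript $\ell$ denotes evaluation at $x_\ell$. We set $y_e^\ell=0$ before $e$ arrives, and $\Phi_0=0$.

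Take an optimal fractional solution and raise every distance between distinct vertices to at least $\eta$. This gives a point of $P_k$ with $\sum_e w_ey_e\le\Delta$. Therefore
$$\Phi_k(x_k)=O(L^3\Delta).\tag{2}$$

Let $Q_\ell$ be the vector with coordinates
$$Q_\ell(e,v,\alpha,r)=\sqrt{w_e\,y_e^\ell\,\pi^\ell_{\tau,v}(\alpha,r)},$$
where $e\in E_k$, $v\in e$, and $\tau$ is the type of $\alpha$. In particular $Q_0=0$.

**Lemma 4.4** *For $p<q$, we have $\|Q_p-Q_q\|^2\le4\Lambda\,(\Phi_q(x_q)-\Phi_p(x_p)+2\zeta)$.*

*Proof.* Take $x,x'\in P_p$ with midpoint $\bar x$, and fix one term $(e,v,\tau)$ of $\Phi_p$. Write $y,g,Z,\pi$ for its quantities at $x$, and use primes for $x'$. Put $\bar y=(y+y')/2$, $\bar g=(g+g')/2$ and $H=\|\sqrt\pi-\sqrt{\pi'}\|^2$. Expanding the square gives
$$\|\sqrt{y\pi}-\sqrt{y'\pi'}\|^2=(\sqrt y-\sqrt{y'})^2+\sqrt{yy'}\,H.\tag{3}$$

The exponents in $Z$ are linear, so
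$$Z(\bar x)=\sqrt{ZZ'}\,\textstyle\sum\sqrt{\pi\pi'}=\sqrt{ZZ'}\,(1-H/2).$$
Hence $g(\bar x)\ge\bar g+H/(4\Lambda)$. Since $g(\bar x)\le1$, it follows that
$$\psi(\bar y,g(\bar x))\le\psi(\bar y,\bar g)-\frac{\bar yH}{4\Lambda}.$$

The function $y\ln(y/g)$ is jointly convex. The function $y\ln y$ has second derivative at least $1/\max\{y,y'\}$ between $y$ and $y'$. Its midpoint convexity gap is therefore at least $(y-y')^2/(8\max\{y,y'\})\ge(\sqrt y-\sqrt{y'})^2/8$. With (3) and $\bar y\ge\sqrt{yy'}$, we obtain
$$\psi(\bar y,g(\bar x))\le\frac{\psi(y,g)+\psi(y',g')}2-\frac{\|\sqrt{y\pi}-\sqrt{y'\pi'}\|^2}{8\Lambda}.$$

Now let $x=x_p$, and let $x'$ be $x_q$ without the variables of later edges. Both lie in $P_p$. Sum the last inequality over all terms, with weights $w_e$, and use $\Phi_p(\bar x)\ge\Phi_p(x_p)-\zeta$. This shows that the edges of $E_p$ contribute at most $4\Lambda(\Phi_p(x_q)-\Phi_p(x_p)+2\zeta)$ to $\|Q_p-Q_q\|^2$. Since $\psi\ge y$, the later edges contribute at most $\Phi_q(x_q)-\Phi_p(x_q)$. Add the two bounds. □

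For a sequence of vectors $Y_0,\dots,Y_k$, let $\operatorname{var}(Y)$ be the maximum of $\sum_i\|Y_{\ell_i}-Y_{\ell_{i-1}}\|^2$ over all sequences $\ell_0<\ell_1<\cdots$. The next lemma lets each block of coordinates choose its own sequence.

**Lemma 4.5** *For any partition of the coordinates of $Q$ into blocks, $\sum_{\text{blocks }Y}\operatorname{var}(Y)=O(L^6\Delta)$.*

*Proof.* Repeat the last step until $k$ is a power of two, still at most $N$. Every interval of steps splits into $O(L)$ dyadic intervals, and intervals with disjoint interiors use different ones. By Cauchy–Schwarz,
$$\operatorname{var}(Y)\le O(L)\sum_{[p,q]\text{ dyadic}}\|Y_p-Y_q\|^2.$$
Summing over blocks replaces $Y$ by $Q$ on the right. For each of the $O(L)$ dyadic lengths, the bounds of Lemma 4.4 telescope to at most $4\Lambda(\Phi_k(x_k)+2N\zeta)$. By (2), this is $O(L^4\Delta)$. □

### 4.3 The Rounding Algorithm

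**Random Centers.** At the start, draw independent exponential variables $\xi_{j,c}$ of mean 1, for $1\le j<L$ and $c\in V$. The *key* of $c$ at $v$ is
$$K_{j,c}(v)=\ln\xi_{j,c}+z_c(v)/\sigma_j.$$
Call $c$ *near* $v$ at scale $j$ if $K_{j,c}(v)\le\min_{c'}K_{j,c'}(v)+2$. At scale 0, $\star$ is near every vertex. At scale $L$, only $v$ is near $v$. A probe is *relevant* to $v$ if each of its centers is near $v$ at the corresponding scale.

A step is *good* if, for all $v$ and $j$, at most $\Lambda$ centers are near $v$ at scale $j$, and each of them has $z_c(v)\le\Lambda\sigma_j/3$. Let $\mathcal G$ be the event that all steps are good.

**Lemma 4.6** *We have $\Pr[\mathcal G]\ge1-\eta$. For every step $\ell$, vertex $v$ and probe $\alpha$ of type $\tau$,*
$$\Pr[\mathcal G\text{ and }\alpha\text{ is relevant to }v\text{ at step }\ell]\le O(1)\,\pi^\ell_{\tau,v}(\alpha,0)\,\mathbf 1\bigl[|a^\ell_\alpha|\le1\bigr].$$

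*Proof.* The points $x_\ell$ do not depend on $\xi$. Fix $\ell$, $v$ and $1\le j<L$, and write $\mu_c=\mu_j(c\mid v)$. The variables $T_c=\xi_{j,c}/\mu_c$ are independent exponentials whose rates $\mu_c$ sum to 1. The center $c$ is near $v$ exactly when $T_c\le\exp(2)\min_{c'}T_{c'}$. This has probability
$$\frac{\exp(2)\mu_c}{\exp(2)\mu_c+1-\mu_c}\le8\mu_c.$$
The bound $8\mu_c$ is trivial at scale 0. It holds at scale $L$ because $\eta/\sigma_L=N$ gives $\mu_L(v\mid v)\ge1/2$.

Different scales are independent, so by Lemma 4.3, $\alpha$ is relevant with probability at most $3\cdot8^3\,\pi^\ell_{\tau,v}(\alpha,0)$. At a good step, a relevant probe has $D_{\alpha,v}\le\Lambda$, and hence $|a_\alpha|\le1$ by (1). This proves the second claim.

Scales 0 and $L$ always meet the conditions for a good step. At another scale, $\min_cT_c\le10\ln N$ except with probability $N^{-10}$. In that case every near center has $T_c\le80\ln N$. The events $T_c\le80\ln N$ are independent and have probabilities at most $80\mu_c\ln N$. By a Chernoff bound, more than $\Lambda$ of them occur with probability at most $N^{-10}$.

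If $z_c(v)>\Lambda\sigma_j/3$, then $\mu_c\le\exp(-\Lambda/3)$. So the probability that any such center has $T_c\le80\ln N$ is also at most $N^{-10}$. A union bound over the at most $N^2L$ triples $(\ell,v,j)$ proves the first claim. □

**Stored Values.** Every probe has a stored value $\tilde A_\alpha$. To *refresh* the probe is to set $\tilde A_\alpha=A_\alpha$. All probes are refreshed at step 1. At later steps, a probe is refreshed exactly when $|\tilde A_\alpha-A_\alpha|>\varepsilon\sigma_\alpha$. The refresh times are therefore deterministic.

At each step we build distributions $\phi_j(\cdot\mid v)$ from the stored values, working from fine scales to coarse ones. Let $\phi_L(\cdot\mid v)$ be the point mass at $v$. For $j=L-1,\dots,0$ and each center $c$ of scale $j$, put
$$\begin{aligned}\tilde z_{j,c}(v)={}&\sum_{u'}\phi_{j+1}(u'\mid v)\,\tilde A_{((j,c),(j+1,u'))}\\&+\sum_{i=j+1}^{L-1}\sum_{u,u'}\phi_i(u\mid v)\,\phi_{i+1}(u'\mid v)\,\tilde A_{((j,c),(i,u),(i+1,u'))}.\end{aligned}\tag{4}$$
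If $j\ge1$, also put $\tilde K_{j,c}(v)=\ln\xi_{j,c}+\tilde z_{j,c}(v)/\sigma_j$ and
$$b_{j,c}(v)=\max\Bigl\{0,\ 1-\tilde K_{j,c}(v)+\min_{c'}\tilde K_{j,c'}(v)\Bigr\},\qquad \phi_j(c\mid v)=\frac{b_{j,c}(v)}{\sum_{c'}b_{j,c'}(v)}.$$
Some center has $b_{j,c}(v)=1$, so the denominator is at least 1. Finally, let $\tilde f=\tilde z_{0,\star}$.

**Lemma 4.7** *At every step, $|\tilde z_{j,c}-z_c|\le2\varepsilon\sigma_j$, and $\phi_j(\cdot\mid v)$ is supported on centers near $v$. At a good step, $\tilde z_{j,c}-z_c$ is $\frac12$-Lipschitz and $b_{j,c}$ is $(3/\sigma_j)$-Lipschitz with respect to $\rho$.*

*Proof.* Let $M_i=\sum_u\phi_i(u\mid v)z_c(u)$. With true values in place of stored ones, the right side of (4) is
$$M_{j+1}+\sum_{i=j+1}^{L-1}(M_{i+1}-M_i)=M_L=z_c(v).$$
So $\tilde z_{j,c}(v)-z_c(v)$ is given by (4) with $\tilde A_\alpha-A_\alpha$ in place of $\tilde A_\alpha$. For each $i\ge j$, it contains one average of numbers of size at most $\varepsilon\sigma_i$. This gives the bound $2\varepsilon\sigma_j$. It follows that $|\tilde K-K|\le1/2$, so $b_{j,c}(v)>0$ implies that $c$ is near $v$.

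At a good step, we prove the Lipschitz bounds by downward induction on $j$, together with
$$\|\phi_j(\cdot\mid v)-\phi_j(\cdot\mid v')\|_1\le12\Lambda\,\rho(v,v')/\sigma_j\qquad(j\ge1).\tag{5}$$
For $j=L$, (5) holds because distinct vertices have distance at least $\eta\ge\sigma_L$.

Suppose (5) holds at all indices greater than $j$. The errors $\tilde A_\alpha-A_\alpha$ do not depend on $v$. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. So the Lipschitz constant of $\tilde z_{j,c}-z_c$ is at most
$$\sum_{i=j}^{L-1}\varepsilon\sigma_i\Bigl(\frac{12\Lambda}{\sigma_i}+\frac{12\Lambda}{\sigma_{i+1}}\Bigr)\le36\,\varepsilon\Lambda L\le\frac12.$$
Thus $\tilde z_{j,c}$ is $\frac32$-Lipschitz, and for $j\ge1$ the function $b_{j,c}$ is $(3/\sigma_j)$-Lipschitz.

The vectors $b_{j,\cdot}(v)$ and $b_{j,\cdot}(v')$ each have at most $\Lambda$ nonzero entries. Their $\ell_1$ distance is therefore at most $6\Lambda\rho(v,v')/\sigma_j$. Both have norm at least 1, so normalizing at most doubles this distance. This proves (5). □

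Say that $v$ is *disturbed* at step $\ell\ge2$ if some probe refreshed at step $\ell$ is relevant to $v$ at step $\ell-1$ or at step $\ell$.

**Lemma 4.8** *If $v$ is not disturbed at step $\ell$, then $\tilde f(v)$ and all $b_{j,c}(v)$ are the same at steps $\ell-1$ and $\ell$.*

*Proof.* We use downward induction on $j$. Assume that $\phi_i(\cdot\mid v)$ is unchanged for all $i>j$, as is always true for $i=L$. By Lemma 4.7, the centers in the supports of these distributions are near $v$ at both steps.

Let $W$ be the set of centers of scale $j$ that are near $v$ at either step. For $c\in W$, every probe with a nonzero coefficient in (4) is relevant to $v$ at one of the two steps. None of these probes is refreshed, so $\tilde z_{j,c}(v)$ is unchanged. For $j=0$, this is the claim about $\tilde f$.

For $j\ge1$, Lemma 4.7 shows that $b_{j,c}(v)=0$ at both steps when $c\notin W$. In particular, the minimum of $\tilde K_{j,c}(v)$ is attained in $W$ at both steps, so it is unchanged. Hence every $b_{j,c}(v)$ is unchanged, and so is $\phi_j(\cdot\mid v)$. □

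**Purchases.** Let $J$ be the least index with $\Lambda\sigma_J\le\kappa$. Then $1\le J<L$. Put $\gamma=\sigma_J/6=\Omega(1/L)$, and define
$$F_\star=\tilde f,\qquad F_c=\tilde f+\gamma\,b_{J,c}\quad(c\in V).$$
Draw $\theta$ uniformly from $[0,1)$, once and independently of $\xi$. The *$c$-label* of $v$ is $\lfloor F_c(v)/\gamma+\theta\rfloor$.

At each step, buy every edge $(u,v)$ such that, for some $c\in V\cup\{\star\}$, the $c$-label of $v$ exceeds that of $u$. If a step is not good, buy all edges at that step and at all later steps. Lemmas 4.9 and 4.10 complete the proof of Theorem 4.2.

**Lemma 4.9** *Every $S_\ell$ is a $\kappa$-separator.*

*Proof.* This is trivial if all edges are bought. Otherwise the step is good, and no label increases along a remaining edge. We use the fractional solution in $x_\ell$.

If $u$ reaches $v$, their $\star$-labels give $\tilde f(v)<\tilde f(u)+\gamma$. By Lemma 4.7, $f(v)\le f(u)+\gamma+4\varepsilon\le f(u)+\kappa$.

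If $u$ and $v$ reach each other, all their labels agree. Choose $c$ with $b_{J,c}(u)=1$. The $c$-label of $u$ is one more than its $\star$-label. The same must hold at $v$, so $b_{J,c}(v)>0$. Thus $c$ is near both vertices at scale $J$, and $\rho(u,v)\le2\Lambda\sigma_J/3\le\kappa$. □

**Lemma 4.10** *$\mathbb E\,w(S_k)=O(L^{14}\Delta)$.*

*Proof.* The failure of $\mathcal G$ contributes at most $\eta\,w(E_k)\le\Delta$.

Fix $\xi$ such that $\mathcal G$ holds. By Lemma 4.7 and the choice of $\gamma$, each $F_c-f$ is 1-Lipschitz. So every edge $e=(u,v)$ satisfies
$$F_c(v)-F_c(u)\le f(v)-f(u)+\rho(u,v)\le y_e.$$
Over the choice of $\theta$, the $c$-label increases along $e$ with probability at most $y_e/\gamma$. All but at most $2\Lambda$ of the functions $F_c$ agree with $F_\star$ at both ends of $e$. So $e$ is selected at step $\ell$ with probability at most $(2\Lambda+1)y_e^\ell/\gamma=O(L^2)\,y_e^\ell$.

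By Lemma 4.8, $e$ can be selected for the first time only when it arrives or when one of its ends is disturbed. Let $m_e^\ell=\min\{y_e^{\ell-1},y_e^\ell\}$, which is 0 at the arrival of $e$. We have
$$y_e^\ell\le2\Bigl(\sqrt{y_e^\ell}-\sqrt{y_e^{\ell-1}}\Bigr)^2+2m_e^\ell.$$
By (3), the first terms, weighted by $w_e$ and summed over $e$ and $\ell$, total at most $2\operatorname{var}(Q)$. By Lemma 4.5, this is $O(L^6\Delta)$. It therefore suffices to prove that
$$\sum_{e}\sum_{v\in e}\sum_{\ell\ge2}w_e\,m_e^\ell\,\Pr[\mathcal G\text{ and }v\text{ is disturbed at step }\ell]=O(L^{12}\Delta).\tag{6}$$

By a union bound and Lemma 4.6, the left side of (6) is at most a constant times
$$\sum_{e,\,v\in e,\,\alpha}\ \ \sum_{\substack{\ell\ge2\\ \alpha\text{ refreshed at }\ell}}\ \ \sum_{p\in\{\ell-1,\ell\}}w_e\,y_e^p\,\pi^p_{\tau,v}(\alpha,0)\,\mathbf 1\bigl[|a_\alpha^p|\le1\bigr].\tag{7}$$
Fix $(e,v,\alpha)$, and let $Y$ be the block formed by its two coordinates in $Q$. Then
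$$Y_p=\nu_p\cdot\bigl(1,\ \exp(a_\alpha^p/2)\bigr),\qquad \nu_p^2=w_e\,y_e^p\,\pi^p_{\tau,v}(\alpha,0).$$

Consider a refresh at step $\ell\ge2$, and let $\ell'$ be the previous one. Then $|a_\alpha^\ell-a_\alpha^{\ell'}|>2\delta$, where $\delta=\varepsilon/(2\Lambda)$. So for each $p\in\{\ell-1,\ell\}$ there is a $q\in\{\ell',\ell\}$ with $|a_\alpha^p-a_\alpha^q|>\delta$.

The ray through $(1,\exp(a/2))$ has angle $\arctan\exp(a/2)\in(0,\pi/2)$. This angle increases with $a$, and its derivative $1/(4\cosh(a/2))$ is at least $1/7$ on $[-2,2]$. If $|a_\alpha^p|\le1$, the rays for $p$ and $q$ therefore differ in angle by at least $\delta/7$. Hence
$$\|Y_p-Y_q\|\ge\nu_p\sin(\delta/7)\ge\nu_p\,\delta/11.$$
This includes the case $Y_q=0$.

The innermost sum in (7) is thus at most $242\,\delta^{-2}\max_{p,q\in[\ell',\ell]}\|Y_p-Y_q\|^2$. The intervals $[\ell',\ell]$ of different refreshes have disjoint interiors. So the triple $(e,v,\alpha)$ contributes at most $242\,\delta^{-2}\operatorname{var}(Y)$. Since $\delta^{-2}=O(L^6)$, Lemma 4.5 gives (6). □

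## 5 The Adversarial Constraint Revisited

Given the future and an exact offline solver, the doubling scheme of [1] achieves ratio 4 for every problem in Section 3. Any unbounded online ratio that persists under unlimited computation is therefore due to the adversarial constraint. For cut, Theorems 3.1 and 3.2 show that this constraint dominates the incremental one, but costs randomized algorithms only a polylogarithmic factor. For Boolean constraint deletion, we can say exactly when its cost is at most polylogarithmic.

**Theorem 5.1** *Let $\Gamma$ be a finite set of nonempty Boolean relations.*

*(i) If $\Gamma$ is cut-like, online $\Gamma$-deletion has a randomized polynomial-time $O(\log^{14}k)$-competitive algorithm.*

*(ii) Otherwise, every randomized online algorithm, regardless of running time, has ratio at least*
$$(\log k)^{\Omega(\log\log k/\log\log\log k)}$$
*on some sequence of at most $k$ requests, for all large $k$.*

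Part (i) is Theorem 3.4, and part (ii) is proved in Appendix B.

The cut-like languages are also those with polylogarithmic offline approximations in the classification of Khanna et al. [6]. Offline, the other languages are hard because a good solution is difficult to compute, and that conclusion needs a complexity assumption. Online, they are hard because the past does not identify a good solution. The two obstacles give the same dividing line.

## 6 Extensions

We have not optimized the exponent 14, and the right exponent for online cut remains open. Directed feedback arc set is a natural next problem. Its offline rounding is recursive, and we do not know how to keep our losses from multiplying across the recursion. It would also be interesting to extend Theorem 5.1 to larger domains, and to determine the true ratio for deleting linear equations, where our lower bound is only slightly superpolylogarithmic.

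## A Online Cut

*Proof of Theorem 3.2.* Start with an $s$-$t$ path of $n=2^h$ unit-weight edges. To *block* a path edge, add a parallel edge of weight $n$. We always leave some edge unblocked, so the optimum is 1 and $k\le2n$. We may assume that the algorithm never buys a heavy edge, since buying the whole path costs the same and is feasible forever. It must then always own an unblocked path edge.

Against a deterministic algorithm, keep blocking the edges it has bought, as long as some path edge is unbought. It ends up buying all $n$.

Against a randomized algorithm, play $h$ rounds, each blocking a uniformly random half of the unblocked edges. Let $U_r\ge1$ count the unblocked edges that it owns after round $r$, starting from $r=0$. Its expected cost in round $r$ is at least $\mathbb EU_r-\frac12\mathbb EU_{r-1}$. With the initial cost $\mathbb EU_0$, the total is at least $\frac12\sum_r\mathbb EU_r\ge h/2$. Some fixed sequence attains this expectation. □

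## B Online Constraint Deletion

We prove Theorem 5.1(ii) using two published results.

**Boolean Languages.** A *gadget* for a relation is a conjunction of $\Gamma$-constraints that defines it once auxiliary variables are existentially quantified. Post's lattice and its correspondence with relations [14, 15] give the following. If a finite set $\Gamma$ of nonempty relations is not cut-like, then its polymorphism clone is contained in $V_2$, $E_2$ or $L_3$. Accordingly, $\Gamma$ together with equality has gadgets for all relations in one of these sets:

- **(D)** $(x)$, $(\neg x)$ and $(\neg x\vee x'\vee x'')$;
- **(H)** the same relations with true and false exchanged;
- **(L)** $x_1+x_2+x_3+x_4=0$ and $x_1+x_2+x_3+x_4=1$ over $\mathbb F_2$.

None of these relations forces two of its coordinates to be equal. Equalities can therefore be removed from the gadgets by substituting for auxiliary variables. Case (H) is symmetric to (D), so we treat (D) and (L).

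**Matching Vectors.** Grolmusz [16] proved the following, in the form stated in [12]. For all large $d$, there are vectors $u_1,\dots,u_R,v_1,\dots,v_R\in\mathbb Z_6^d$, with $R=\exp(\Omega(\log^2d/\log\log d))$, such that
$$\langle u_r,v_r\rangle=0,\qquad \langle u_i,v_r\rangle\in\{1,3,4\}\quad(i\ne r).$$
By discarding vectors, we may assume $R\le2^d$.

**The Hidden Labeling.** Let $G$ be the smallest vector space over $\mathbb F_3$ with $|G|\ge16R^2$. Choose $m_1,\dots,m_R\in G$ independently and uniformly. The *sites* are a left and a right copy of $\mathbb Z_2^d$, with $n=2^d$ sites on each side. A *label* is a tuple $a=(a_0,\dots,a_d)\in G^{d+1}$. The *true label* of a site $z$, on either side, is
$$a_0=\sum_i(-1)^{\langle u_i,z\rangle}m_i,\qquad a_h=\sum_i(-1)^{\langle u_i,z\rangle}u_{i,h}\,m_i\quad(1\le h\le d).$$
Exponents are read modulo 2 and coefficients modulo 3. Put $\lambda_r(a)=a_0-\sum_hv_{r,h}a_h$.

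In round $r$, each left site $z$ is paired with the right site $z'=z+v_r\bmod2$. These $n$ pairs are disjoint. Labels $a$ at $z$ and $a'$ at $z'$ *match* if
$$\lambda_r(a)+\lambda_r(a')=2(-1)^{\langle u_r,z\rangle}m_r.\tag{8}$$

The true labels match. Indeed, with $s_i=\langle u_i,v_r\rangle$, the left side of (8) is
$$\sum_i(-1)^{\langle u_i,z\rangle}\bigl(1+(-1)^{s_i}\bigr)(1-s_i)\,m_i.$$
Modulo 3, the factor $(1+(-1)^s)(1-s)$ equals 2 for $s=0$ and vanishes for $s\in\{1,3,4\}$. This is a form of the reconstruction identity of [12]; see also [17].

**The Instance.** Every constraint below is sent as a gadget with fresh auxiliary variables. The $\Gamma$-constraints in a *soft* gadget have weight 1, and those in a *hard* gadget have weight $Rn$.

There is a variable $x_{z,a}$ for each site $z$ and label $a$. First send all the soft constraints $x_{z,a}=0$. Then, for $r=1,\dots,R$, send the following hard constraints for each pair $(z,z')$ of round $r$.

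In case (D), take a monotone circuit of fan-in two for the OR, over matching $(a,a')$, of $x_{z,a}\wedge x_{z',a'}$. Give each gate a variable. Require the output to be true, each OR gate to imply the disjunction of its inputs, and each AND gate to imply both inputs.

In case (L), require $\sum_ax_{z,a}=1$. For each $g\in G$, also require
$$\sum_{a:\ \lambda_r(a)=g}x_{z,a}\ =\sum_{a':\ \lambda_r(a')=g'}x_{z',a'},$$
where $g+g'$ is the right side of (8). Using fresh variables for partial sums, split these into equations with at most three variables. Then pad every equation, soft or hard, to four terms with copies of one global variable $o$. Complementing all variables preserves four-term equations, so we may assume that a satisfying assignment has $o=0$.

In both cases, the hard constraints force $x_{z,a}=x_{z',a'}=1$ for some matching $(a,a')$. In case (L), this is because the left sides sum to 1, so for some $g$ both sides equal 1.

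The indicator of the true labeling extends to an assignment satisfying all hard constraints. It violates $2n$ soft constraints, so the optimum is $O(n)$.

**Lemma B.1** *Every online algorithm has expected cost at least $Rn/3$ on this random instance.*

*Proof.* Fix the algorithm's random choices. The *list* of a site consists of the labels whose soft gadget has lost a constraint. While no hard gadget has lost one, feasibility requires the two lists of every completed pair to contain matching labels.

Let $U_r\le n$ be the number of pairs of round $r$ whose lists, just before that round, contain no matching labels. The total cost is at least $\sum_rU_r$. Indeed, either the algorithm pays $Rn$ for a hard constraint, or each such pair gains a new label during its round.

The state before round $r$ is independent of $m_r$. Suppose the cost so far is less than $Rn$. Then at least $3n/4$ pairs have at most $4R$ labels in their two lists together. Such a pair offers at most $4R^2$ values for the left side of (8), while the right side is uniform in $G$. Its lists therefore contain a match with probability at most $1/4$. So the conditional expectation of $U_r$ is at least $9n/16\ge n/2$.

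Let $p$ be the probability that the final cost is less than $Rn$. The expected cost is at least $pRn/2$, and also at least $(1-p)Rn$. Hence it is at least $Rn/3$. □

By Lemma B.1, every randomized algorithm has ratio $\Omega(R)$ on some fixed instance. The number of requests is polynomial in $R$, $2^d$ and $|G|^{d+1}$, so it is $\exp(O(d^2))$. Given $k$, we may therefore take $d=\Theta(\sqrt{\log k})$. Then
$$R=\exp\bigl(\Omega((\log\log k)^2/\log\log\log k)\bigr),$$
which proves Theorem 5.1(ii). □
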